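# Estimating an Ergodic Map that Nearly Preserves Lebesgue Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

An invertible ergodic map of the unit interval can be estimated from one trajectory if its iterates change Lebesgue measure by at most a known constant factor. We ask what happens when this factor may grow with the number of iterations. Any unbounded growth, however slow, is shown to make estimation impossible, even when the entire two-sided trajectory is available. A second threshold occurs at linear growth. Above it there is a random ergodic map whose trajectory is exactly an i.i.d. uniform sequence. At or below it, a single test separates all such trajectories from i.i.d. noise. Finally, if the Jacobian is observed along the trajectory, then the map, or any square integrable function sampled with additive noise, can be estimated with no growth condition.

**Keywords:** deterministic sampling, nonsingular transformation, ergodic process, regression estimation.

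## I Introduction

This paper concerns the recovery of an unknown measurable map $F:[0,1]\to[0,1]$ from a trajectory $x,Fx,F^2x,\dots$. Let $\lambda$ be Lebesgue measure, and let $\|\cdot\|$ be the norm of $L_2(\lambda)$. For each $\alpha\in(0,1)$, Nobel and Adams [15, Proposition 2] construct estimates $\hat F_n$, computed from $x,\dots,F^nx$, with the following property. If $F$ is ergodic and preserves a probability measure $\mu$ such that

$$\alpha\le \frac{d\mu}{d\lambda}\le\beta\quad\text{for some }\beta<\infty, \tag{1}$$

then $\|\hat F_n-F\|\to0$ for almost every $x$. Neither continuity nor mixing is required.

For invertible maps, (1) amounts to a bound on distortion. It implies that no iterate of $F$ changes the measure of a set by more than the factor $\beta/\alpha$. Conversely, a uniform bound $M$ on these factors yields an invariant density between $1/M$ and $M$.

How much of this uniformity is needed? Suppose, for example, that one step of $F$ changes measure by at most one percent, and that $n$ steps change it by a factor of order $\log\log n$. A typical trajectory still enters every set of positive measure, and it reports the value of $F$ exactly at each point it visits. Nevertheless, we show that $F$ cannot be recovered from it.

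### A Statement of Results

**A family of maps.** A Borel bijection $F$ of $[0,1]$ is *nonsingular* if $F$ and $F^{-1}$ preserve null sets. It is *ergodic* if every invariant Borel set has measure zero or one. A *distortion envelope* is a function $D$ on $\{0,1,2,\dots\}$ such that $c=\log D$ is concave and nondecreasing, with $c(0)=0<c(1)$. Let $\mathcal F(D)$ be the family of ergodic nonsingular maps satisfying

$$\lambda(F^nA)\le D(|n|)\,\lambda(A)\quad\text{for all Borel sets }A\text{ and all }n\in\mathbb Z. \tag{2}$$

**Examples:** The functions $(1+\delta n)^\gamma$ and $1+\delta\log(1+n)$ are envelopes for all $\delta,\gamma>0$. Every nondecreasing unbounded sequence with first term greater than one dominates an unbounded envelope. Each family $\mathcal F(D)$ contains all invertible ergodic maps that preserve $\lambda$.

**Rules and random maps.** Write $\mathbf x(F,x)=(F^ix)_{i\in\mathbb Z}$ for the complete trajectory of $x$. A *rule based on $p$ trajectories* is a Borel map $\Phi:([0,1]^{\mathbb Z})^p\to L_2(\lambda)$. A *random map in $\mathcal F(D)$* is a family $\{F_\omega\}\subseteq\mathcal F(D)$, indexed by a standard probability space, such that $F_\omega x$ and $F_\omega^{-1}x$ are jointly Borel in $(\omega,x)$. The initial points $X,X_1,\dots,X_p$ below are uniform on $[0,1]$, and are independent of each other and of the map.

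**Theorem 1** *Let $D$ be a distortion envelope.*

*a. If $D$ is bounded, there is a rule $\Phi$ such that $\Phi(\mathbf x(F,X))=F$ with probability one for every $F\in\mathcal F(D)$.*

*b. If $D$ is unbounded, then for each $p\ge1$ and $\epsilon>0$ there is a random map $F$ in $\mathcal F(D)$ such that every rule satisfies*

$$E\,\big\|\Phi\big(\mathbf x(F,X_1),\dots,\mathbf x(F,X_p)\big)-F\big\|^2\ \ge\ \frac1{12}-\epsilon .$$

*Moreover, every realization of $F$ preserves a $\sigma$-finite measure equivalent to $\lambda$.*

The constant guess $1/2$ has squared error at most $D(1)/12$ throughout $\mathcal F(D)$, and $D(1)$ may be arbitrarily close to one. In the worst case, therefore, any fixed number of complete trajectories is of almost no use.

**Corollary 1** *There are estimates $\hat F_n$, based on $X,FX,\dots,F^nX$, such that $\|\hat F_n-F\|\to0$ in probability for every $F\in\mathcal F(D)$ if and only if $D$ is bounded.*

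The next result identifies the distortion at which a deterministic trajectory can have exactly the law of white noise. Call $D$ *superlinear* if

$$\liminf_{N\to\infty}\ \frac1{\log N}\sum_{n=1}^N\frac1{D(n)}=0. \tag{3}$$

This condition holds if $D(n)/n\to\infty$, and fails if $D(n)=O(n)$.

**Theorem 2**

*a. If $D$ is superlinear, there is a random map $F$ in $\mathcal F(D)$ such that the variables $F^iX$, $i\in\mathbb Z$, are independent and uniform on $[0,1]$.*

*b. There is a Borel set $\Gamma\subseteq[0,1]^{\mathbb Z}$ with $\lambda^{\mathbb Z}(\Gamma)=1$ and the following property. If $D$ is not superlinear and $F\in\mathcal F(D)$, then $\mathbf x(F,x)\notin\Gamma$ for almost every $x$.*

*In particular, $\mathcal F(D)$ supports a random map with an i.i.d. uniform trajectory if and only if (3) holds.*

The missing information can be supplied by one additional number at each step. Theorem 3 in Section IV shows that, when the Jacobian of $F$ is recorded at the sample points, consistent estimation is possible for every ergodic nonsingular map, even with additive noise.

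### B Connection to Previous Work

The positive half of Corollary 1 is essentially the result of [15], and Theorem 1a is an elementary consequence of the ergodic theorem. Adams and Nobel [2] treat measure preserving maps of Polish spaces under a similar comparability condition. A survey of inference for dynamical systems is given in [13].

Nobel [14] showed that no regression scheme is consistent for all stationary ergodic processes. Hanneke [4] showed that, even without noise, no single inductive rule succeeds for every sampling process under which learning is possible. These theorems concern the convergence of estimates computed from finite samples. Under stationary ergodic sampling the *complete* sample always determines the target, as an iterated limit of histograms. The obstruction in Theorem 1b is stronger, as it persists when all the data are available.

The trajectory laws of distinct ergodic nonsingular maps are mutually singular, since a typical trajectory enters the set where the maps differ. That pairwise singular laws need not be simultaneously separable by a Borel rule is known from work of Blackwell [3] and of Mauldin, Preiss and von Weizsäcker [12]. In infinite ergodic theory, Aaronson [1] studies fixed transformations for which the measure of a set cannot be read from its visit times. Krengel's generator theorem [10] shows how flexibly one can code a map that has no finite invariant measure, and Kosloff and Soo [9] construct i.i.d. factors of nonsingular Bernoulli shifts. In Theorem 2, by contrast, the i.i.d. variables are the successive states of the system themselves.

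The closest analogue of Theorem 2 that we know is the random coin tossing model of Harris and Keane [5], in which a biased coin replaces a fair one at hidden renewal times. Levin, Pemantle and Peres [11] show that the resulting law is absolutely continuous with respect to fair coin tossing when the renewal probabilities are $O(1/n)$. They also show that long runs can reveal the bias under slower power law decay. Here $1/D(n)$ plays a role similar to that of the renewal probability.

Our construction borrows two devices from cryptography. One is homophonic coding, which makes a message uniformly distributed. The other is the encryption of a message $V$ as $(R,V+\xi(R))$, where $\xi$ is a random function; see [7]. The proof of Theorem 2b uses the standard Kraft inequality for dyadic trees.

### C Outline

Section II constructs the random maps used in Theorems 1 and 2. The set $\Gamma$ is defined in Section III, and Section IV describes estimates that use the Jacobian. All proofs are collected in Section V.

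## II Description of the Maps

Fix an unbounded envelope $D=e^c$. The idea is to make each digit of a point carry an encrypted description of the coarser behavior of its trajectory. The encryption is in force during a long random period around time zero. Given the keys, the point determines its whole trajectory, and this defines a map. When the keys are averaged out, the dependence disappears.

### A Tilts and Pads

A *system* $(\Lambda,P,T)$ is a standard Borel probability space together with a mixing, measure preserving Borel automorphism. Countable products of systems are systems, and we denote every such automorphism by $T$.

A *tilt* is a probability density $v$ with respect to $P$ that is bounded away from zero and infinity. Define

$$d_v(n)=\sup_{z}\,|\log v(T^nz)-\log v(z)| .$$

Then $d_v$ is bounded, and $(vP)(T^nB)\le e^{d_v(|n|)}(vP)(B)$ for every Borel set $B$. For $0<\epsilon<1$, call $v$ *$\epsilon$-slow* if

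$$d_v(n)\le\max\{\epsilon,\ c(n)-1/\epsilon\}\quad\text{for all }n\ge1. \tag{4}$$

A finite family of tilts is *balanced* if its average is identically one.

**Definition:** An *$(m,\epsilon)$-pad* consists of a system, a pair of random variables $(R,S)$ uniformly distributed on $\mathbb Z_q\times\mathbb Z_m$ for some $q$, and a balanced family of $\epsilon$-slow tilts $v_\xi$. The tilts are indexed by all functions $\xi:\mathbb Z_q\to\mathbb Z_m$, called *keys*. We require that, under each $v_\xi P$, the variable $R$ is uniform and $S=\xi(R)$ with probability at least $1-\epsilon$. The pad is *white* if the pairs $(R,S)\circ T^i$, $i\in\mathbb Z$, are independent under $P$.

**Lemma 1** *Let $\tau$ be a permutation of a finite set $\mathcal E$, and let $\{\mathcal E_\xi\}$ be a finite family of $\tau$-invariant subsets. Suppose that each subset contains a fraction $1/M$ of the points, and that each point lies in a fraction $1/M$ of the subsets. Let $0<\epsilon<1$ and $\eta=\epsilon/2$. Then there are an integer $L$ and a stationary mixing Markov chain $\{e_i\}$ on $\mathcal E$, with law $P$ and uniform marginal, such that*

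$$v_\xi=\eta+(1-\eta)\frac ML\sum_{j=1}^L\mathbf 1\{e_j\in\mathcal E_\xi\} \tag{5}$$

*defines a balanced family of $\epsilon$-slow tilts. Under $v_\xi P$, the law of $e_0$ is a mixture of the uniform laws on $\mathcal E_\xi$ and $\mathcal E$, and*

$$(v_\xi P)\{e_0\in\mathcal E_\xi\text{ and }e_j=\tau^je_0\text{ for }1\le j\le L\}\ge1-\epsilon. \tag{6}$$

In Lemma 1 take $\mathcal E=\mathbb Z_q\times\mathbb Z_m$ with $q=\lceil1/\epsilon\rceil$, let $\tau$ be the identity, and let $\mathcal E_\xi$ be the graph of $\xi$. Setting $(R,S)=e_0$ gives an $(m,\epsilon)$-pad, which we call a *Markov pad*. Thus pads exist for every unbounded envelope.

**Lemma 2** *If $D$ is superlinear, there is a white $(m,\epsilon)$-pad for every $m\ge2$ and $0<\epsilon<1$.*

### B Definition of the Maps

The construction starts from a *base*, consisting of:

- a system $(\Omega_0,Q_0,T)$;
- a number $0<\epsilon_0<\min\{1,c(1)\}$ and a balanced family $\{v_\xi:\xi\in\Xi_0\}$ of $\epsilon_0$-slow tilts;
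- a random variable $a_0$ that is uniform on $\{0,\dots,m_0-1\}$ under every $v_\xi Q_0$.

The trivial base, with one point, one tilt and $m_0=1$, is allowed.

After stage $k$ we will have a system $(\Omega_k,Q_k,T)$, a tilt $w_\theta$ for each key string $\theta\in\Theta_k=\Xi_0\times\dots\times\Xi_k$, and digits $A_k=(a_0,\dots,a_k)$. The digits will be independent and uniform under every $w_\theta Q_k$. At stage zero, $w_\xi=v_\xi$.

Let $d_l=\max_{\xi\in\Xi_l}d_{v_\xi}$, and put

$$\Delta_k=d_0+\dots+d_k,\qquad \gamma_k=\inf_{n\ge1}\,\big(c(n)-\Delta_k(n)\big).$$

We will also maintain $\gamma_k>0$, which holds for $k=0$ by (4). Functions defined on a factor of a product space are regarded as functions on the product. Stage $k+1$ has three steps.

**Step 1: Parameters.** Fix a Borel injection of $\Omega_k$ into $\{0,1\}^{\mathbb N}$. Let $C_k$ list the first $k$ bits of each of the injections chosen for $\Omega_0,\dots,\Omega_k$, and let $|C_k|$ be the number of its possible values. By the mean ergodic theorem there is an $N_k$ such that

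$$\int\Big|\frac1{N_k}\sum_{n=1}^{N_k}g\circ T^n-\int g\,dQ_k\Big|\,dQ_k\le\epsilon_k \tag{7}$$

for each of the finitely many functions $g=w_\theta\mathbf 1_C$ with $\theta\in\Theta_k$ and $C\in\sigma(C_k)$. Choose $\epsilon_{k+1}>0$ so that

$$\epsilon_{k+1}\le\epsilon_k/2,\qquad\epsilon_{k+1}<\gamma_k,\qquad 1/\epsilon_{k+1}>c(N_k)+\sup_n\Delta_k(n). \tag{8}$$

Take an integer $m\ge|C_k|/\epsilon_{k+1}$ and an $(m,\epsilon_{k+1})$-pad, and let $\Xi_{k+1}$ be its set of keys. By (4) and (8),

$$\gamma_{k+1}\ge\min\{\gamma_k-\epsilon_{k+1},\ 1/\epsilon_{k+1}-\sup_n\Delta_k(n)\}>0 .$$

Let $(\Omega_{k+1},Q_{k+1},T)$ be the product of the stage $k$ system, an i.i.d. uniform process $\{U_i\}$, and one copy of the pad for each $\theta\in\Theta_k$. Denote the variables and tilts of copy $\theta$ by $R^\theta$, $S^\theta$ and $v^\theta_\xi$. Set $w_{\theta\xi}=w_\theta\,v_\xi^\theta$.

**Step 2: Coding.** For each $\theta\in\Theta_k$ and each value $a$ of $A_k$, divide $[0,1]$ into intervals, one for each value of $C_k$. Their lengths are the conditional probabilities of those values under $w_\theta Q_k$, given $A_k=a$. In the interval corresponding to the realized pair $(A_k,C_k)$, take the point $y$ at relative position $U_0$, and put $V^\theta=\lfloor my\rfloor\in\mathbb Z_m$.

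Under $w_\theta Q_{k+1}$, the variable $V^\theta$ is uniform and independent of $A_k$. For each $a$, at most $|C_k|$ of the intervals $(i/m,(i+1)/m)$ contain a division point. Hence $(A_k,V^\theta)$ determines $C_k$ outside an event of probability at most $\epsilon_{k+1}$.

**Step 3: Encryption.** Define the next digit by

$$a_{k+1}=\big(R^\theta,\ S^\theta+V^\theta\big)_{\theta\in\Theta_k},$$

and label its $m_{k+1}=(qm)^{|\Theta_k|}$ possible values by $0,\dots,m_{k+1}-1$.

Consider the measure $w_{\theta\xi}Q_{k+1}$. The pair $(A_k,V^\theta)$ is uniform and independent of $(R^\theta,S^\theta)$, and $R^\theta$ is uniform. Therefore $(A_k,R^\theta,S^\theta+V^\theta)$ is uniform. The other copies of the pad are not tilted, so the other components of $a_{k+1}$ are independent and uniform given this triple. Thus $A_{k+1}$ is uniform, as required.

Moreover, subtracting $\xi(R^\theta)$ from $S^\theta+V^\theta$ recovers $V^\theta$ with probability at least $1-\epsilon_{k+1}$. By Step 2, there is a function $\chi_{\theta\xi}$ such that

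$$(w_{\theta\xi}Q_{k+1})\{C_k\ne\chi_{\theta\xi}(A_{k+1})\}\le2\epsilon_{k+1}. \tag{9}$$

**The limit.** Let $(\Omega,Q,T)$ be the product of all the factors introduced above, and define

$$X=\sum_{k\ge0}\frac{a_k}{m_0m_1\cdots m_k}.$$

Let $\Pi$ be the law of a sequence $\omega=(\xi_0,\xi_1,\dots)$ of independent uniform keys, and write $\omega|k=(\xi_0,\dots,\xi_k)$. Let $\nu_\omega$ be the product measure obtained from $Q$ by tilting the base by $v_{\xi_0}$ and, at each stage $k+1$, tilting copy $\omega|k$ of the pad by $v_{\xi_{k+1}}$.

The marginal of $\nu_\omega$ on $\Omega_k$ is $w_{\omega|k}Q_k$, so $X$ is uniform under every $\nu_\omega$. As each family of tilts is balanced,

$$\int\nu_\omega\,d\Pi(\omega)=Q. \tag{10}$$

**Proposition 1** *There is a random map $\{F_\omega\}$ in $\mathcal F(D)$ such that, for every $\omega$, the function $X$ is an isomorphism modulo null sets from $(\Omega,\nu_\omega,T)$ to $([0,1],\lambda,F_\omega)$. In particular, the trajectory of $F_\omega$ from a uniform point has the law of $(X\circ T^i)_{i\in\mathbb Z}$ under $\nu_\omega$.*

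## III A Test for White Noise

Fix $H\ge0$. A *block* is a subset of $\{0,\dots,2^H-1\}$ of the form $\{j2^s,\dots,(j+1)2^s-1\}$, where $0\le s\le H$. For a subset $K$ of $\{0,\dots,2^H-1\}$, let $\ell(K)$ be the number of blocks that meet $K$.

Let $\mathcal O$ be the countable family of sets $O\subseteq[0,1]^2$ that are finite unions of closed rectangles with rational corners and have area $|O|\in(0,1)$. Put $s_O=\frac12\log(1/|O|)$. For a sequence $(x_i)\in[0,1]^{\mathbb Z}$ define

$$\Sigma_H(O)=\sum_{K\ne\emptyset}\exp\Big(s_O\sum_{i\in K}\mathbf 1\{(x_i,x_{i+1})\in O\}-2\ell(K)\Big). \tag{11}$$

This sum is large when visits to $O$ concentrate on a set of times that has a short description. Let $\Gamma$ be the set of sequences such that, for each $O\in\mathcal O$, one has $\Sigma_H(O)\le e^H$ for all sufficiently large $H$.

Linear growth enters through the following inequality, which will be applied to the Jacobians along a trajectory.

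**Lemma 3** *If $D$ is not superlinear, there is a constant $C_D<\infty$ with the following property. For every $H$, and all positive numbers $W_0,\dots,W_{2^H-1}$ satisfying $W_i\le D(|i-j|)W_j$ for all $i,j$,*

$$\sum_{\text{blocks }B}\ \max_{i\in B}W_i\ \le\ C_D\sum_iW_i .$$

## IV Estimates Based on the Jacobian

Let $F$ be ergodic and nonsingular. Define the Jacobians $J_n$ by $\lambda(F^nA)=\int_AJ_n\,d\lambda$, and write $J=J_1$. For $n\ge1$ one has $J_n(x)=J(x)J(Fx)\cdots J(F^{n-1}x)$ almost everywhere.

An invertible ergodic map of a nonatomic space is conservative. Hurewicz's ergodic theorem ([6]; see also [1]) therefore gives, for each $g\in L_1(\lambda)$,

$$\frac{\sum_{i<n}J_i(x)\,g(F^ix)}{\sum_{i<n}J_i(x)}\ \longrightarrow\ \int g\,d\lambda\quad\text{for almost every }x. \tag{12}$$

Suppose that $f\in L_2(\lambda)$ is unknown, and that for $i\ge0$ we observe

$$x_i=F^ix,\qquad J(x_i),\qquad Y_i=f(x_i)+Z_i .$$

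As in [15], fix a covariance envelope $\kappa(s)$ decreasing to zero. Assume that the noise does not depend on $x$, and that $|EZ_iZ_j|\le C_Z\,\kappa(|i-j|)$ for some unknown constant $C_Z$.

The weights $t_{i,n}=J_i(x)/\sum_{j<n}J_j(x)$ and the measure $P_n=\sum_{i<n}t_{i,n}\delta_{x_i}$ can be computed from the first $n$ observations. Let $\pi_k$ be the partition of $[0,1]$ into $2^k$ dyadic intervals, and let $\pi_k[u]$ be the cell containing $u$. Following the waiting time device of [15, Section II], put $n_0=0$, and let $n_k$ be the least $n>n_{k-1}$ such that

$$\max_{A\in\pi_k}P_n(A)\le\Big(1+\frac1k\Big)2^{-k}\quad\text{and}\quad\sum_{i,j<n}t_{i,n}t_{j,n}\,\kappa(|i-j|)\le4^{-k}. \tag{13}$$

Set $\hat f_n=0$ for $n<n_1$. For $n_k\le n<n_{k+1}$ with $k\ge1$, define

$$\hat f_n(u)=2^k\sum_{i<n_k}t_{i,n_k}\,Y_i\,\mathbf 1\{x_i\in\pi_k[u]\}. \tag{14}$$

**Theorem 3** *For every ergodic nonsingular $F$, every $f\in L_2(\lambda)$, and every noise sequence as above, the following holds for almost every $x$: $\|\hat f_n-f\|\to0$ with probability one.*

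**Remark:** Taking $f=F$ and $Z_i=0$ gives consistent estimates of $F$. If $F$ preserves a $\sigma$-finite measure with a known positive density $h$, then $J=h/(h\circ F)$ can be computed from the trajectory. Thus a known invariant measure permits estimation even when it is infinite. By Theorem 1b, knowing only that such a measure exists does not.

## V Derivations

### A Proof of Lemma 1

The functions (5) have average one over $\xi$, and they are probability densities whenever the chain has uniform marginals. They satisfy $\eta\le v_\xi\le M$ and $|v_\xi\circ T^n-v_\xi|\le nM/L$. Therefore

$$d_{v_\xi}(n)\le\min\Big\{\log\frac M\eta,\ \frac{nM}{\eta L}\Big\}.$$

Choose $n_0$ with $c(n_0)\ge\log(M/\eta)+1/\epsilon$, and then choose $L\ge n_0M/(\eta\epsilon)$. The first bound gives (4) for $n\ge n_0$, and the second gives it for $n\le n_0$.

At each step, let the chain apply $\tau$ with probability $1-\eta/L$, and otherwise draw a fresh uniform state. The uniform law is stationary, and the chain is mixing because all its transition probabilities are positive.

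Condition on $e_j\in\mathcal E_\xi$. If no fresh draw occurred in steps $1,\dots,j$, then $e_0$ is uniform on $\mathcal E_\xi$. Otherwise it is uniform on $\mathcal E$. Since $v_\xi P$ is a mixture of $P$ and these conditional laws, $e_0$ has the stated distribution.

Finally, the event in (6) has $P$-probability at least $(1-\eta)/M$, and on it $v_\xi\ge(1-\eta)M$. Its probability under $v_\xi P$ is thus at least $(1-\eta)^2\ge1-\epsilon$. ♣

### B Proof of Lemma 2

Put $\eta=\epsilon/3$ and $b=1/\epsilon+\epsilon/2$. Condition (3) implies that $D$ is unbounded, so there is an $n_1$ with $c(n_1)\ge b+\epsilon/2$. Let $\delta=\epsilon/(2n_1)$, and define

$$\psi(n)=\delta n\quad(0\le n\le n_1),\qquad\psi(n)=\min\{\delta n,\ c(n)-b\}\quad(n\ge n_1).$$

The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$. Hence $|\psi(s)-\psi(t)|\le\psi(|s-t|)$. In addition,

$$\psi(n)+\epsilon/2\le\max\{\epsilon,\ c(n)-1/\epsilon\},\qquad e^{-\psi(n)}\le e^{-\delta n}+\frac{e^b}{D(n)}. \tag{15}$$

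Let $N$ tend to infinity along a sequence on which $\sum_{n\le N}1/D(n)=o(\log N)$. Define

$$L=\Big\lfloor\frac{\log N}{8\log m}\Big\rfloor,\qquad M=m^{2L+1}\le mN^{1/4},\qquad\beta(t)=\exp\Big(-\psi(t)-\frac{\epsilon t}{2N}\Big).$$

Splitting the positive integers into intervals of length $N$ and using (15) gives

$$\sum_{t\ge1}\beta(t)\le\frac1{1-e^{-\epsilon/2}}\sum_{t=1}^Ne^{-\psi(t)}=o(L).$$

Let $\{p_j:j\in\mathbb Z\}$ be the probability distribution proportional to $\beta((|j|-L)_+)$. The last display shows that its mass on $[-L,L]$ tends to one. Since $N/D(N)\le\sum_{n\le N}1/D(n)$, we also have $D(N)\ge N/\log N$ eventually. We may therefore fix $N$ so that

$$\sum_{|j|\le L}p_j\ge1-\eta\quad\text{and}\quad\log(M/\eta)\le c(N)-1/\epsilon. \tag{16}$$

Choose $q$ so large that $2L+1$ independent uniform elements of $\mathbb Z_q$ are distinct with probability at least $1-\eta$. Let $P$ be the law of an i.i.d. sequence $(R_i,S_i)$, uniform on $\mathbb Z_q\times\mathbb Z_m$, and put $(R,S)=(R_0,S_0)$. For each key $\xi$ define

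$$u_\xi=\begin{cases}M\,\mathbf 1\{S_i=\xi(R_i)\text{ for }|i|\le L\}&\text{if }R_{-L},\dots,R_L\text{ are distinct},\\ 1&\text{otherwise},\end{cases}$$

and let

$$v_\xi=\eta+(1-\eta)\sum_jp_j\,u_\xi\circ T^j .$$

A uniformly random key takes independent uniform values at distinct arguments, so the average of $u_\xi$ over $\xi$ is identically one. The conditional expectation of $u_\xi$ given all the $R_i$ is also one. Thus $\{v_\xi\}$ is a balanced family of tilts with $\eta\le v_\xi\le M$. The $R_i$ remain independent and uniform under each $(u_\xi\circ T^j)P$, and hence under $v_\xi P$.

If $|j|\le L$, then under $(u_\xi\circ T^j)P$ we have $S_0=\xi(R_0)$ almost surely on the event that $R_{j-L},\dots,R_{j+L}$ are distinct. Consequently $(v_\xi P)\{S=\xi(R)\}\ge(1-\eta)^3\ge1-\epsilon$.

It remains to check (4). For $n\le N$,

$$d_{v_\xi}(n)\le\sup_j|\log p_{j-n}-\log p_j|\le\psi(n)+\epsilon/2,$$

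and (15) applies. For $n\ge N$ we have $d_{v_\xi}(n)\le\log(M/\eta)$, and (16) applies. ♣

### C Proof of Proposition 1

**Distortion.** For every $k$ and every $n\ge1$, we have $d_{w_{\omega|k}}(n)\le\Delta_k(n)\le c(n)$. Hence

$$\nu_\omega(T^nB)\le D(|n|)\,\nu_\omega(B),\qquad n\in\mathbb Z, \tag{17}$$

whenever $B$ depends on finitely many stages. The monotone class theorem extends (17) to all Borel sets.

**Ergodicity.** Fix $\omega$ and $k$, and write $\nu=\nu_\omega$, $w=w_{\omega|k}$ and $\nu'=w^{-1}\nu$. Then $\nu'$ is the product measure in which only the stages after $k$ are tilted. Its marginal on $\Omega_k$ is $Q_k$.

For $l>k$ and $1\le n\le N_k$, conditions (4) and (8) give $d_l(n)\le\epsilon_l$. Also $\sum_{l>k}\epsilon_l\le\epsilon_k$. The argument for (17) therefore shows that, for every Borel function $h\ge0$,

$$e^{-\epsilon_k}\int h\,d\nu'\le\int h\circ T^n\,d\nu'\le e^{\epsilon_k}\int h\,d\nu',\qquad1\le n\le N_k .$$

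Let $B$ be $T$-invariant, let $C\in\sigma(C_k)$, and take $h=\mathbf 1_B\mathbf 1_Cw$. Then $\int h\,d\nu'=\nu(B\cap C)$ and $h\circ T^n=\mathbf 1_B\cdot(\mathbf 1_Cw)\circ T^n$. Averaging over $n$ and applying (7) yields

$$|\nu(B\cap C)-\nu'(B)\nu(C)|\le(e^{\epsilon_k}-1)+\epsilon_k\le3\epsilon_k .$$

The choice $C=\Omega$ gives $|\nu(B)-\nu'(B)|\le3\epsilon_k$. Hence $|\nu(B\cap C)-\nu(B)\nu(C)|\le6\epsilon_k$.

The fields $\sigma(C_k)$ increase and separate the points of $\Omega$, so they generate its Borel sets. Letting $k\to\infty$ shows that $B$ is independent of itself under $\nu$. Thus $\nu(B)$ is zero or one.

**Isomorphism.** Call a pair $(\omega,z)$ *good* if $X(z)$ is irrational and

$$C_k(z)=\chi_{\omega|(k+1)}(A_{k+1}(z))\quad\text{for all sufficiently large }k .$$

Let $\mathcal G$ be the Borel set of pairs such that $(\omega,T^nz)$ is good for every $n\in\mathbb Z$. By the uniformity of $X$, inequality (9), the Borel–Cantelli lemma and (17), each section $\mathcal G_\omega$ has $\nu_\omega$-measure one.

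An irrational value of $X$ determines all the digits $a_k$. Two points of $\mathcal G_\omega$ with the same value of $X$ therefore have the same $C_k$ for all large $k$, and so they coincide. Thus $(\omega,z)\mapsto(\omega,X(z))$ is injective on $\mathcal G$. By the Lusin–Souslin theorem [8, Section 15.A], its image is Borel and its inverse is Borel.

Define $F_\omega(X(z))=X(Tz)$ for $z\in\mathcal G_\omega$, and let $F_\omega$ be the identity on the null set $[0,1]\setminus X(\mathcal G_\omega)$. These maps are bijections, and they and their inverses are jointly Borel. Since $X$ carries $\nu_\omega$ to $\lambda$, it is the required isomorphism. Ergodicity and (17) pass to $F_\omega$, so $F_\omega\in\mathcal F(D)$. ♣

### D Proof of Theorem 1 and Corollary 1

**Part a.** Suppose $D\le M$, and let $F\in\mathcal F(D)$. The densities $n^{-1}\sum_{i<n}J_i$ lie between $1/M$ and $M$. Any weak limit point in $L_2(\lambda)$ is the density of an invariant probability measure $\mu$, and it obeys the same bounds.

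Let $\phi_{k,n}(u)$ be the average of $F^{i+1}x$ over those $0\le i<n$ with $F^ix\in\pi_k[u]$, or zero if there are none. For almost every $x$, Birkhoff's theorem gives $\phi_{k,n}\to E_\mu(F\mid\pi_k)$ for each $k$. These conditional expectations converge to $F$ in $L_2(\mu)$, and hence in $L_2(\lambda)$. Take $\Phi=\lim_k\lim_n\phi_{k,n}$ where the limits exist, and $\Phi=0$ elsewhere.

**Part b.** Fix a large even integer $r$ and a small $\epsilon_0>0$. Let $\mathcal E$ be the set of ordered pairs of distinct elements of $\{0,\dots,r-1\}$, and let $\tau$ exchange the two coordinates. Let $\Xi_0$ be the set of involutions $\sigma$ of $\{0,\dots,r-1\}$ without fixed points, and let $\mathcal E_\sigma$ be the graph of $\sigma$.

Lemma 1 applies with $M=r-1$. It provides a base in which $a_0$ is the first coordinate of $e_0$ and $m_0=r$. Carry out the construction from this base using Markov pads, and write $\sigma=\xi_0$.

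Define $G_\sigma(x)=\sigma(\lfloor rx\rfloor)/r$ for $x<1$. By (6), $a_0\circ T=\sigma(a_0)$ with $\nu_\omega$-probability at least $1-\epsilon_0$. Hence

$$\|F_\omega-G_\sigma\|^2\le\epsilon_0+r^{-2}. \tag{18}$$

By Proposition 1, we may regard the $p$ trajectories as a fixed Borel function of points $z_1,\dots,z_p$ drawn independently from $\nu_\omega$. Let $\mu_\sigma$ be the conditional law of $(z_1,\dots,z_p)$ given $\sigma$. With $d_{TV}$ denoting the largest difference between the probabilities of an event, we claim that

$$d_{TV}\big(\mu_\sigma,\ (v_\sigma Q)^{\otimes p}\big)\le p^2\epsilon_0. \tag{19}$$

To see this, consider $p$ independent realizations of the stage $k$ pad, where $k\ge1$. By (5), the product of their tilts is a convex combination, with coefficients not depending on $\xi$, of densities

$$\prod_{t\in K}m\,\mathbf 1\{S^{(t)}_{j_t}=\xi(R^{(t)}_{j_t})\},\qquad K\subseteq\{1,\dots,p\}.$$

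Here $(R^{(t)}_j,S^{(t)}_j)$ is the state of the $t$th chain at time $j$. The average of such a density over $\xi$ equals one whenever the $R^{(t)}_{j_t}$ are distinct. They fail to be distinct with probability at most $p^2/q\le p^2\epsilon_k$. Therefore the average of $(v_\xi P)^{\otimes p}$ is within $p^2\epsilon_k$ of $P^{\otimes p}$.

Now let $\mu_\sigma^k$ be the average of $(w_\theta Q)^{\otimes p}$ over the strings $\theta\in\Theta_k$ that begin with $\sigma$. The preceding bound gives $d_{TV}(\mu_\sigma^k,\mu_\sigma^{k-1})\le p^2\epsilon_k$. The measure $\mu_\sigma^k$ agrees with $\mu_\sigma$ on events depending on stages $0,\dots,k$, and $\sum_{k\ge1}\epsilon_k\le\epsilon_0$. This proves (19).

Let $\Phi$ be a rule. After truncation we may assume that its values are functions into $[0,1]$. Suppose first that the conditional law of $(z_1,\dots,z_p)$ were exactly $(v_\sigma Q)^{\otimes p}$. The posterior law of $\sigma$ would then be proportional to $\prod_tv_\sigma(z_t)$. By (5), this is a mixture of uniform laws on sets of involutions containing at most $p$ prescribed transpositions.

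Under each such law there are at least $r-2p$ values of $u$ for which $\sigma(u)$ is uniform on all but at most $2p+1$ elements of $\{0,\dots,r-1\}$. For these $u$, the variance of $\sigma(u)/r$ is at least $1/12-O(p/r)$. It would follow that $E\|\Phi-G_\sigma\|^2\ge1/12-O(p/r)$. Returning to the true law by (19), and then using (18), we obtain

$$E\|\Phi-F_\omega\|^2\ \ge\ \frac1{12}-O(p/r)-p^2\epsilon_0-2(\epsilon_0+r^{-2})^{1/2}.$$

The implied constant is absolute. The right side exceeds $1/12-\epsilon$ when $r$ is large and $\epsilon_0$ is small.

It remains to find an invariant measure. Fix $\omega$, and let $g_k$ be the tilt applied at stage $k$ in $\nu_\omega$. By (5) and (6), $g_k=\max g_k$ with $\nu_\omega$-probability at least $1-\epsilon_k$. Almost surely, therefore, all but finitely many factors of

$$\rho=\prod_{k\ge0}\frac{\max g_k}{g_k}$$

equal one. Martingale convergence gives

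$$\frac{d(\nu_\omega\circ T)}{d\nu_\omega}=\lim_k\frac{w_{\omega|k}\circ T}{w_{\omega|k}}=\frac{\rho}{\rho\circ T}.$$

Thus $\rho\,\nu_\omega$ is $T$-invariant, $\sigma$-finite and equivalent to $\nu_\omega$. Its image under $X$ is the required measure.

**Corollary 1.** If $D\le M$, the proof of part a establishes (1) with $\alpha=1/M$, and [15, Proposition 2] applies. If $D$ is unbounded and consistent estimates existed, we could truncate them to take values in $[0,1]$. By dominated convergence, their expected squared error under any random map in $\mathcal F(D)$ would tend to zero. This contradicts part b. ♣

### E Proof of Lemma 3

As (3) fails, there is a $\gamma>0$ such that $\sum_{n=2}^{2^{r+1}-1}1/D(n)\ge\gamma r$ for all $r\ge1$. Since $D$ is nondecreasing, it follows that

$$\sum_{s=0}^{r-1}\frac{2^{s-1}}{D(2^{s+1})}\ge\frac{\gamma r}4. \tag{20}$$

Let $B_s(i)$ be the block of length $2^s$ containing $i$. The *winner* of a block is the leftmost index in it at which $W$ is largest. Let $h(i)$ be the largest $h\le H$ such that $i$ wins $B_h(i)$. Then $i$ wins exactly $h(i)+1$ blocks, and so

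$$\sum_B\max_{i\in B}W_i=\sum_i(h(i)+1)W_i. \tag{21}$$

Call $i$ *tall* if $h(i)\ge6$. For tall $i$ put $r(i)=\lfloor h(i)/2\rfloor$, and call $B_{r(i)}(i)$ the *core* of $i$.

For tall $i$ and $0\le s<r(i)$, consider the block $B'=B_{s+1}(i)\setminus B_s(i)$. Let $K_s(i)$ be what remains of $B'$ after removing the cores of all tall indices in $B'$. Every $i'\in B'$ has $h(i')\le s$, and at most $2^{s-h}$ of these indices have $h(i')=h$. The number of points removed is therefore at most $\sum_{h\ge6}2^{s-h/2}\le2^{s-1}$. Hence $|K_s(i)|\ge2^{s-1}$.

The sets $K_s(i)$ are pairwise disjoint. Indeed, suppose that $j\in K_s(i)\cap K_{s'}(i')$ with $s'\le s$. If $s'=s$, then both $i$ and $i'$ win $B_{s+1}(j)$, and so $i=i'$. If $s'<s$, then $i'$ is a tall index in $B_s(j)=B_{s+1}(i)\setminus B_s(i)$. Its core contains $B_{s'+1}(i')$, and hence contains $j$. This contradicts $j\in K_s(i)$.

For $j\in K_s(i)$ we have $W_j\ge W_i/D(2^{s+1})$. Disjointness, (20), and the inequality $r(i)\ge(h(i)+1)/3$ now give

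$$\sum_jW_j\ \ge\ \sum_{i\text{ tall}}W_i\sum_{s<r(i)}\frac{2^{s-1}}{D(2^{s+1})}\ \ge\ \frac\gamma{12}\sum_{i\text{ tall}}(h(i)+1)W_i .$$

The other indices contribute at most $6\sum_iW_i$ to (21). The lemma follows with $C_D=6+12/\gamma$. ♣

### F Proof of Theorem 2

**Part a.** Carry out the construction from the trivial base, using the white pads of Lemma 2. By Proposition 1 and (10), the trajectory of the random map has the law of $(X\circ T^i)$ under $Q$.

Under $Q$, condition on $\Omega_k$ and on the process $\{U_i\}$ introduced at stage $k+1$. This fixes every $V^\theta\circ T^i$, as well as all earlier digits at all times. The pairs $(R^\theta,S^\theta)\circ T^i$ remain independent and uniform as $\theta$ and $i$ vary. Hence the digits $a_{k+1}\circ T^i$, $i\in\mathbb Z$, are conditionally independent and uniform.

By induction the whole array $\{a_k\circ T^i\}$ consists of independent uniform digits. The variables $X\circ T^i$ are therefore independent and uniform on $[0,1]$.

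**Part b.** We first show that $\lambda^{\mathbb Z}(\Gamma)=1$. Let $y_H=\sum_{K\ne\emptyset}3^{-\ell(K)}$. Then $y_0=1/3$, and splitting $K$ between the two halves of the largest block gives $y_{H+1}=(2y_H+y_H^2)/3$. Thus $y_H\le1$ for all $H$.

Fix $O\in\mathcal O$, and put $\zeta_i=\mathbf 1\{(x_i,x_{i+1})\in O\}$. Under $\lambda^{\mathbb Z}$ the $\zeta_i$ with even indices are independent, as are those with odd indices. The Cauchy–Schwarz inequality gives

$$E\exp\Big(s_O\sum_{i\in K}\zeta_i\Big)\le\big(1+|O|e^{2s_O}\big)^{|K|/2}=2^{|K|/2}\le2^{\ell(K)/2}.$$

Since $\sqrt2\,e^{-2}<1/3$, we obtain $E\,\Sigma_H(O)\le y_H\le1$. Markov's inequality and the Borel–Cantelli lemma show that $\Sigma_H(O)\le e^H$ eventually, almost surely. As $\mathcal O$ is countable, $\lambda^{\mathbb Z}(\Gamma)=1$.

Now suppose that $D$ is not superlinear, and let $F\in\mathcal F(D)$. Approximating $F$ in measure by rational step functions, and thickening their graphs, produces sets $O\in\mathcal O$ of arbitrarily small area such that $\lambda\{x:(x,Fx)\in O\}\ge1/2$. Fix one with $s_O>6C_D$.

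For almost every $x$, two things hold. The weights $W_i=J_i(x)$ satisfy $W_i/W_j=J_{i-j}(F^jx)\le D(|i-j|)$ for all $i,j$, and (12) is valid for $g(u)=\mathbf 1\{(u,Fu)\in O\}$. Suppose that the trajectory of such an $x$ belongs to $\Gamma$.

Every nonempty $K$ has $\ell(K)\ge H+1$. For large $H$, the bound $\Sigma_H(O)\le e^H$ therefore implies

$$s_O\sum_{i\in K}\zeta_i\le2\ell(K)+H\le3\ell(K)\quad\text{for all nonempty }K .$$

Apply this to $K=\{0\le i<2^H:W_i>t\}$, and integrate over $t>0$. Lemma 3 then gives

$$s_O\sum_{i<2^H}W_i\zeta_i\ \le\ 3\sum_B\max_{i\in B}W_i\ \le\ 3C_D\sum_{i<2^H}W_i .$$

Letting $H\to\infty$ and using (12), we find $s_O/2\le3C_D$. This contradicts the choice of $O$. ♣

### G Proof of Theorem 3

Fix $x$ such that (12) holds for $f^2$, and for $\mathbf 1_A$ and $f\mathbf 1_A$ whenever $A$ is a dyadic interval. Then $P_n(A)\to\lambda(A)$ for every such $A$, and consequently $\max_it_{i,n}\to0$. For each $s$, the double sum in (13) is at most $\kappa(s)+(2s+1)\kappa(0)\max_it_{i,n}$, so it too tends to zero. Every $n_k$ is therefore finite.

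Write the right side of (14) as $f_k+\varepsilon_k$, where $f_k$ is formed from the values $f(x_i)$ and $\varepsilon_k$ from the $Z_i$. By (13),

$$E\|\varepsilon_k\|^2=2^k\sum_{A\in\pi_k}E\Big(\sum_{i<n_k:\,x_i\in A}t_{i,n_k}Z_i\Big)^2\le C_Z\,2^{-k}.$$

Hence $\|\varepsilon_k\|\to0$ with probability one. The Cauchy–Schwarz inequality and (13) also give

$$\|f_k\|^2=2^k\sum_{A\in\pi_k}\Big(\int_Af\,dP_{n_k}\Big)^2\le\Big(1+\frac1k\Big)\int f^2\,dP_{n_k}\ \longrightarrow\ \|f\|^2 .$$

For a fixed dyadic interval $A$ and all large $k$, we have $\int_Af_k\,d\lambda=\int_Af\,dP_{n_k}$, which tends to $\int_Af\,d\lambda$. Thus $f_k\to f$ weakly in $L_2(\lambda)$. Together with $\limsup_k\|f_k\|\le\|f\|$, this implies $\|f_k-f\|\to0$. ♣
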